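\documentclass{elsarticle}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Stability Criterion for Two-Phase Structures
in Lattices of Pulse-Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the criterion of D\'{\i}az-Guilera, Arenas,
Corral and P\'erez for the two-phase structures of a finite connected
lattice of identical pulse-coupled oscillators with refractory time. A
phase response curve of positive slope makes these structures unstable.
One of negative slope makes them stable, provided that the coupling is
excitatory if the structure has synchronized neighbors. One inequality
for a single pulse gives the stability of all these structures, for the
exact dynamics as well as the linearized one.
\end{abstract}
\end{frontmatter}

\section{Introduction}

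Pacemaker cells, fireflies and spiking neurons are often modeled as
oscillators that communicate only at the moment they fire. For all-to-all
coupling, Mirollo and Strogatz \cite{MS} gave conditions under which
almost every initial state ends in synchrony.

On a lattice the oscillators can also settle into spatial patterns
\cite{CPDA,DPA}. D\'{\i}az-Guilera, Arenas, Corral and P\'erez
\cite{DACP} studied the two-phase structures, such as chessboards and
dominoes, in which two subpopulations fire in turn. They found that these
structures are linearly unstable if the phase response curve (PRC) is
increasing, and linearly stable if it is decreasing, with excitatory
coupling assumed for the domino. For the one-dimensional chessboard they
follow four extreme oscillators, linearize the nested responses and bound
the eigenvalues of a $3\times3$ matrix. The other structures are treated
in outline. The matrix depends on the arrival times of the pulses and so
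changes from step to step. Bounds on its eigenvalues therefore do not by
themselves show that perturbations decay.

Timme and Wolf \cite{TW} pointed out this kind of difficulty for the
synchronous state of networks with delay. They overcame it with a family
of stochastic matrices, indexed by the order of the pulses, and a
graph-theoretical argument. The work closest to ours is that of Jahnke,
Memmesheimer and Timme \cite{JMT} (see also \cite{MT}). They showed by
the mean value theorem that a pulse averages the perturbations of sender
and receiver, and they obtained decay by following one perturbation
across the network. Their argument concerns delayed inhibitory pulses and
compares two trajectories event by event, assuming that no events
coincide and that their order is preserved. In a two-phase structure,
however, half of the lattice fires at once, the order depends on the
perturbation, and one firing may trigger another. Contraction of the
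range of values is also a standard tool for proving synchrony \cite{PC}
and consensus \cite{SJ}.

Here we borrow the two ideas of \cite{JMT} and reduce what is needed of
them to one inequality, Eq.~(\ref{key}). It holds whatever the order of
the pulses, and it remains true for a pulse that triggers a firing. The
resulting proof needs no matrices, no eigenvalues, no matching of event
sequences and no separate calculation for each structure. It uses no
result from the papers cited. Sect.~2 describes the model and Sect.~3 its
two-phase fixed points. The criterion is proved in Sect.~4, where it is
stated as Theorem~\ref{main}, and Sect.~5 contains our conclusions.

\section{The model}

Identical oscillators occupy the sites of a finite connected undirected
graph, for instance a ring or a periodic square lattice. Each site has at
most $z$ neighbors, and any two sites are joined by a path of at most $D$
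bonds.

We use the phase description of \cite{DACP}. Each phase $\phi_i\in[0,1]$
grows at unit speed. On reaching $1$ the oscillator fires: it is reset to
$0$ and sends a pulse that instantly changes the phase of each neighbor by
\begin{equation}
\phi\longrightarrow h(\phi)=\phi+\Delta(\phi),
\qquad\text{where}\qquad
\int_{\phi}^{h(\phi)}\frac{d\psi}{\bar\Delta(\psi)}=1 .
\label{prc}
\end{equation}
Here $\Delta$ is the PRC. The function $\bar\Delta$, the ratio of the
coupling to the driving rate, is continuous on $(0,1]$. It is either
positive there (excitatory coupling) or negative (inhibitory coupling).
If (\ref{prc}) has no solution $h(\phi)$ in $(0,1)$, the response
saturates. Then $h(\phi)=0$ in the inhibitory case, while in the
excitatory case $h(\phi)=1$ and the receiver fires in the same instant.

Oscillators that reach the threshold together fire together. There is a
refractory time, $\Delta(0)=0$, so an oscillator that has fired ignores
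the remaining pulses of that instant. Finally, $n$ simultaneous pulses
act as the iterate $h^n$, which amounts to putting $n$ on the right of
the integral equation. We may thus process pulses one at a time.

Let $U\subset(0,1)$ be the open set of phases at which the response does
not saturate. Differentiating (\ref{prc}) gives
\begin{equation}
h'(\phi)=\bar\Delta(h(\phi))/\bar\Delta(\phi)>0,\qquad \phi\in U .
\end{equation}
As in \cite{DACP}, the PRC is called \emph{decreasing} if $\Delta'<0$ on
$U$ and \emph{increasing} if $\Delta'>0$ on $U$. These conditions mean
$0<h'<1$ and $h'>1$, respectively. Note also that for excitatory coupling
(\ref{prc}) gives $h(\phi)=1$ for all $\phi$ close enough to $1$.

\section{Fixed points}

\subsection{Two subpopulations}

Color the sites white and black so that each has exactly $a\ge1$
neighbors of the other color. Suppose that the white sites fire together
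when all the black ones have phase $\phi$. Pulses between white sites are
ignored, so the two common phases evolve as
\[
(1,\phi)\ \xrightarrow{\text{firing}}\ (0,h^a(\phi))
\ \xrightarrow{\text{driving}}\ (1-h^a(\phi),1).
\]
The colors have exchanged roles and $\phi$ has become
$G(\phi)=1-h^a(\phi)$. The fixed point equation is
\begin{equation}
\phi^*+h^a(\phi^*)=1 .
\end{equation}
We exclude the trivial case in which $a$ pulses saturate every phase. The
function $\phi+h^a(\phi)$ is then smaller than $1$ near $0$ and larger
than $1$ near $1$. Since it is continuous and strictly increasing, there
is exactly one solution $\phi^*\in(0,1)$.

The corresponding periodic solution is the \emph{two-phase structure}.
The colors fire alternately at intervals $\phi^*$, and each firing takes
the sites of the other color through the phases
\begin{equation}
p_k=h^k(\phi^*),\qquad p_0=\phi^*,\qquad p_a=1-\phi^* .
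\end{equation}
As $0<p_a<1$, no step saturates, so $p_0,\dots,p_{a-1}\in U$.

\subsection{One- and two-dimensional lattices}

This definition contains all the two-phase structures of \cite{DACP}. On
a ring, $a=2$ gives the chessboard and $a=1$ the domino. On the square
lattice, $a=4,3,2,1$ give the structures labeled there $4a$, $3a1s$,
$2a2s$ and $1a3s$. On any graph, we call a structure a \emph{chessboard}
if no two neighbors have the same color.

\section{Stability of the periodic structures}

For an increasing PRC, the two-oscillator argument of \cite{MS,DACP}
suffices. States with one phase for each color evolve by $G$, and
\begin{equation}
|G'(\phi^*)|=h'(p_0)\,h'(p_1)\cdots h'(p_{a-1})>1 .
\label{unstable}
\end{equation}
An arbitrarily small change in the phase difference between the colors
therefore grows geometrically until it leaves a fixed neighborhood. The
structure is unstable, both linearly and for the exact dynamics.

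Now let the PRC be decreasing. Fix $r$ with $0<r<\phi^*/2$, so small that
the intervals $[p_k-2r,p_k+2r]$, $0\le k<a$, lie in $U$ and, if the
coupling is excitatory, $h(1-2r)=1$. Choose $\eta>0$ such that
$\eta\le h'\le1-\eta$ on these intervals.

\subsection{Stability analysis of the chessboard}

Divide time into half-cycles of length $\phi^*$, each centered on a
firing of the unperturbed structure, and measure $t$ from the current
center. Call the color that fires there \emph{active} and the other one
\emph{passive}. We write a perturbed solution as
\begin{equation}
\phi_i=b_i+t+x_i ,
\label{lead}
\end{equation}
where $b_i=1$ for an active site that has not yet fired, $b_i=0$ for one
that has, and $b_i=p_k$ for a passive site that has received $k$ pulses
in this half-cycle. We call $x_i$ the \emph{lead} of site $i$. At the
start of a half-cycle it is just the deviation of $\phi_i$ from its
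unperturbed value. Equal leads describe the structure shifted in time, so
the size of a perturbation is its \emph{spread},
$R=\max_i x_i-\min_i x_i$.

As long as all $|x_i|\le r$, each active site fires at a time $|t|\le r$,
and there is no other firing in the half-cycle. Indeed, a passive site
still awaiting a pulse has phase at most $p_k+2r<1$, and a site with
$b_i=0$ or $b_i=p_a$ has phase at most $p_a+\phi^*/2+r<1$.

A lead changes only when a pulse is received. During the driving,
$\phi_i$ and $t$ grow together. When a site is driven to fire, $\phi_i$
and $b_i$ both drop by $1$. When a new half-cycle begins, $t$ drops by
$\phi^*$ and $b_i$ rises by $\phi^*$, from $0$ to $p_0$ or from $p_a$ to
$1$.

Consider then a pulse from a site $j$ to a passive site $i$ with
$b_i=p_k$, and let $x_i^+$ be the lead just after it. Since $j$ has just
fired, $\phi_j=b_j=0$ and hence $t=-x_j$. By (\ref{lead}) the pulse takes
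$\phi_i$ from $p_k+x_i-x_j$ to $p_{k+1}+x_i^+-x_j$. The mean value
theorem gives the averaging rule (compare Eq.~(8) of \cite{JMT})
\begin{equation}
x_i^+-x_j=h(p_k+x_i-x_j)-h(p_k)=\lambda\,(x_i-x_j),
\qquad \eta\le\lambda\le1-\eta .
\label{average}
\end{equation}
Thus $x_i^+$ lies between $x_i$ and $x_j$. By induction on the pulses, if
all $|x_i|\le r$ initially then this remains true forever, the smallest
lead never decreases, and the largest never increases.

To see that the spread decays, let $m$ be the smallest lead and $R$ the
spread at the start of some cycle (two consecutive half-cycles). Put
$y_i=x_i-m$, so that $0\le y_i\le R$ from then on. By (\ref{average}),
$y_i^+=\lambda y_i+(1-\lambda)y_j$, so every pulse from $j$ to $i$
satisfies
\begin{equation}
\boxed{\;y_i^+\ \ge\ \eta\,\max(y_i,y_j).\;}
\label{key}
\end{equation}
In one cycle each site fires once and receives at most $z$ pulses.
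Suppose that $j$ starts a cycle with $y_j\ge v$. By (\ref{key}) it has
$y_j\ge\eta^zv$ throughout the cycle, in particular when it fires. Each
neighbor $i$ receives this pulse and at most $z-1$ later ones, so it ends
the cycle with $y_i\ge\eta^{2z}v$.

Start from a site with $y=R$. After $n$ cycles, every site within $n$
bonds of it has $y\ge\eta^{2zn}R$. After $D$ cycles all the $y_i$
therefore lie in $[\eta^{2zD}R,R]$. Repeating the argument, we find that
the spread after $n$ cycles obeys
\begin{equation}
R_n\le\bigl(1-\eta^{2zD}\bigr)^{\lfloor n/D\rfloor}R_0 .
\label{decay}
\end{equation}
The nested intervals $[\min_i x_i,\max_i x_i]$ thus shrink to a point,
and the solution converges exponentially to a time shift of the
structure.

\subsection{Generalization to other structures}

Suppose that some neighbors have the same color and that the coupling is
excitatory. The only new event is a pulse from $j$ to another active site
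$i$, again at $t=-x_j$.

If $i$ has not yet fired, its phase $1+x_i-x_j$ lies in $[1-2r,1]$. Hence
$x_i\le x_j$, and $i$ fires at once by the choice of $r$. Then
$\phi_i=b_i=0$, so $x_i^+=-t=x_j$. If $i$ has already fired, it did so in
this same instant, since otherwise it would have made $j$ fire earlier.
It ignores the pulse, and $x_i=-t=x_j$ already. In both cases
\begin{equation}
x_i^+=\max(x_i,x_j).
\label{trigger}
\end{equation}
This value lies in the closed interval between $x_i$ and $x_j$ and
satisfies (\ref{key}). These are the only properties of (\ref{average})
that were used, so (\ref{decay}) holds as before.

Linear stability needs no further calculation. Multiply the leads at the
start of a half-cycle by a small $\epsilon>0$. This does not change the
order of firing, because each connected group of active sites fires at
minus its largest lead. As $\epsilon\to0$, the factor $\lambda$ in
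(\ref{average}) tends to $h'(p_k)$. The linearized dynamics, which is in
general only piecewise linear, is thus given by (\ref{average}) and
(\ref{trigger}) with $\lambda=h'(p_k)\in[\eta,1-\eta]$. The proof of
(\ref{decay}) applies to it unchanged. We have proved the following.

\begin{theorem}\label{main}
Consider a two-phase structure of the model of Sect.~2 on a finite
connected graph.

(i) Let the PRC be decreasing, and let the structure be a chessboard or
the coupling be excitatory. Then there are $r,\eta>0$, depending only on
$h$ and $a$, such that every perturbation with initial leads $|x_i|\le r$
obeys (\ref{decay}) and converges to a time shift of the structure. The
same holds for all perturbations in the linearized dynamics.

(ii) Let the PRC be increasing. Then, for either sign of the coupling,
the structure is unstable, both linearly and for the exact dynamics. One
mode grows by the factor (\ref{unstable}) per half-cycle, to first order.
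\end{theorem}

The condition on the coupling in (i), stated in \cite{DACP} for the
domino, cannot be dropped in any dimension. Let the coupling be
inhibitory, and advance just one of two active neighbors by a small
$\epsilon>0$. Its pulse sets the other back to
$h(1-\epsilon)\le h(1)<1$, and further pulses only add to the delay. The
two then fire at least $1-h(1)$ apart, however small $\epsilon$ is.

The fully synchronized state has only one phase, and the slope of the PRC
plays no role in its stability. With inhibitory coupling it is unstable
by the same example. With excitatory coupling the first firing triggers
the whole lattice and erases any sufficiently small perturbation.

\section{Conclusions}

The criterion of \cite{DACP} follows from the effect of a single pulse.
For a decreasing PRC, with excitatory coupling if there are synchronized
neighbors, a pulse leaves the receiver at least a fixed fraction of both
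its own lead and the sender's, measured from the smallest initial lead.
The most advanced oscillator therefore pulls the whole lattice forward,
while the largest lead cannot grow. For an increasing PRC, the phase
difference between the two colors is already unstable.

In the stable case the proof also shows that the basin of attraction
contains all perturbations with $|x_i|\le r$, where $r$ does not depend
on the size of the lattice. The bound (\ref{decay}) does depend on the
size, and some such dependence is unavoidable. On a long chessboard ring
with lead $0$ on one half and $r$ on the other, changes travel one bond
per half-cycle, so the spread stays equal to $r$ for a time proportional
to the length. We have not tried to find the best rate or the full
basins.

\end{document}
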